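# Obtaining Repeated Unverifiable Valuations of a Random Walk from a Single Agent

Claude

*Autonomous unpublished manuscript*

### How Long Will an Appraiser Keep Working for You?

**Abstract.** Segal-Halevi, Alkoby, Sharbaf and Sarne showed that the owner of an object can obtain one costly, unverifiable appraisal from a single agent by offering him a chance to buy it. We ask how many appraisals one object can pay for when its value keeps changing. We assume a common value that follows a random walk with i.i.d. mean-zero steps, a risk-neutral agent, and no discounting or interim income.

Let $c$ be the cost of an appraisal, and let $D>c$ be the cost threshold for a single appraisal of the final value. Over $n$ periods, the largest expected number of appraisals that a mechanism can induce is $\min\{n,\sqrt{D/c}\}$, up to absolute constants. For steps of finite variance $\sigma^2$, we give a mechanism that obtains an uninterrupted run of true appraisals of expected length $(1-o(1))(\sigma/\pi c)^{2/3}$ as $c\to0$. No truthful mechanism beats this asymptotically by more than a factor $4^{2/3}$, and no larger leading constant is valid for all step distributions.

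**Keywords:** information elicitation; principal-agent; dynamic mechanism

## 1 Introduction

Suppose you own a land-plot, a mine or a painting, and only one expert can tell what it is worth. A single appraisal is seldom enough. For example: (a) your firm lists the asset in every quarterly report; (b) your insurance policy is renewed each year; (c) you manage the asset for heirs who expect regular statements. Each appraisal costs the expert some effort, and you cannot check any of them.

Segal-Halevi et al. [1] solved the one-time problem. The expert bids for the object against a random price. A suitable price distribution makes him compute and reveal the value $v$ exactly when his cost $c$ is below $D=E[\max(0,v-E[v])]$. Only a fraction of about $c/D$ of the object has to be put on offer. One might therefore expect an object to pay for about $D/c$ appraisals. Our goal is to

> *determine how many costly, unverifiable appraisals a single object can pay for, when its value follows a random walk.*

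The answer is the square root of that estimate. The expert can invent a little news once, and from then on report the true news with a lag. His reports have exactly the right distribution, but one inspection now supplies several of them. He pays for the lie once and saves effort for the rest of the engagement. This deviation limits every mechanism, and a simple mechanism meets the limit up to an absolute constant (Section 3).

We then consider an owner who needs the value in every period, for as long as possible. For steps of finite variance, we give a mechanism based on a moving price distribution with density proportional to $\cos^2$. As $c\to0$, its expected duration, plotted against the probability of a sale, traces a cycloid. It is asymptotically within a factor $2.52$ of optimal for every such step distribution. For symmetric, finitely supported steps, the factor approaches $1$ as changes in value become rare (Section 4).

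Section 5 treats some variants, and shows that the square-root law can fail when the steps are not identically distributed. Sections 6 and 7 discuss earlier work and open questions.

## 2 The Model

A *principal* owns an object. Its value in period $t=1,\dots,n$, both to her and to a single *agent*, is
$$v_t=v_0+\xi_1+\dots+\xi_t .$$
The steps $\xi_t$ are independent copies of a variable $\xi$ with $E\xi=0$ and $0<E|\xi|<\infty$. Both parties know $v_0$ and the law of $\xi$. Write
$$D_t:=E[(v_t-v_0)^+]=\tfrac12E|v_t-v_0| .$$
This is the threshold of [1] for one appraisal of $v_t$. It is nondecreasing in $t$.

In each period the agent may privately *appraise* the object, that is, pay $c>0$ and observe $v_t$. The parties then exchange messages. Neither party has any other information about the values.

A *mechanism* determines the principal's messages, the agent's final share $X\in[0,1]$ of the object, and his net payment $P$. It does so as a function of the messages so far and the principal's own randomness. A share can be read as a probability of sale. Both parties commit to the mechanism at the outset.

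The agent is risk-neutral, with utility
$$Xv_n-P-cA,$$
where $A$ is the number of his appraisals. There is no discounting and no interim income, so early sales and buy-backs matter only through $X$ and $P$. A *best response* maximizes expected utility among strategies under which $P$ is integrable.

An entry fee does not affect incentives. The principal can therefore hold the agent to zero expected utility, and her expected loss is then exactly $c\,E[A]$. The question is how much work she can induce.

## 3 The Square-Root Law

Our first mechanism applies the random-price rule of [1, 2] to one randomly chosen bid.

> **Mechanism 1.** Parameters: a positive integer $m\le n$, and $R>0$. Let $k=\lfloor n/m\rfloor$.
> 1. The agent submits a bid $b_i$ in period $ik$, for $i=1,\dots,m$.
> 2. At the end, the principal draws $i$ uniformly from $\{1,\dots,m\}$ and $r$ uniformly from $[v_0-2R,v_0+2R]$.
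> 3. If $b_i\ge r$, the agent buys the object for $r$.

**Theorem 1.**

*(a) In every mechanism, every best response satisfies $E[A]\le19\sqrt{D_n/c}$.*

*(b) Let $0<\delta\le\frac12$, $R=2D_n/\delta$ and $1\le m\le\min\{n,\frac15\sqrt{\delta D_n/c}\}$. Under every best response to Mechanism 1, with probability at least $1-\delta$ the agent appraises and bids the true value on all $m$ dates.*

*(c) If $c<D_n$, the supremum of $E[A]$ over all mechanisms and best responses lies between $\frac1{22}$ and $19$ times $\min\{n,\sqrt{D_n/c}\}$.*

Part (a) does not assume truthful reports, and the appraisal dates may be chosen adaptively by either party. Two examples precede the proof.

**Example 1.** For Gaussian steps, $D_n=\sigma\sqrt{n/2\pi}$. When $c<D_n$, the object pays for order $\min\{n,\,n^{1/4}\sqrt{\sigma/c}\}$ appraisals.

**Example 2.** For symmetric stable steps of index $\alpha\in(1,2)$, we have $D_n=n^{1/\alpha}D_1$. For fixed $c$, the number of appraisals grows like $n^{1/(2\alpha)}$.

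### 3.1 Reporting with a lag

In constructing a deviation, we may suppose that an appraisal reveals all the steps so far. Indeed, the agent can draw the steps since his previous appraisal from their conditional law given their sum. Those steps were independent of everything he had seen. So replacing them by the drawn ones preserves $v_n$, and yields the same joint law of steps and play as if they had been revealed.

Fix a best response and integers $0\le s<s+k\le n$. The *$(s,k)$-lag* is the following deviation. The agent draws independent fake steps $\xi'_1,\dots,\xi'_k$ with the law of $\xi$. He defines a virtual walk $\tilde v$, starting at $v_0$, with steps
$$\xi_1,\dots,\xi_s,\ \xi'_1,\dots,\xi'_k,\ \xi_{s+1},\dots,\xi_{n-k}.$$
He runs a copy of his best response on $\tilde v$ and sends the copy's messages. When the copy asks for $\tilde v_t$, he makes a real appraisal only if $\tilde v_t$ involves a step he has not yet seen.

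A real appraisal in period $t>s$ reveals $\tilde v$ up to period $t+k$. Hence:

- every real appraisal is also an appraisal of the copy;
- real appraisals after period $s$ are more than $k$ periods apart;
- if $s=0$, there are none in the first $k$ periods.

**Lemma 1.** *The expected number of the copy's appraisals that the $(s,k)$-lag avoids is at most $E[X(v_{s+k}-v_s)]/c$, where this expectation is taken under the best response.*

*Proof.* The virtual walk has the same law as the true one. So $\tilde v$, $X$, $P$ and the copy's appraisal dates have the same joint law as their counterparts under the best response. The true final value is
$$v_n=\tilde v_n-(\tilde v_{s+k}-\tilde v_s)+(v_n-v_{n-k}).$$
The last term has mean zero and is independent of $X$. The deviation therefore loses $E[X(v_{s+k}-v_s)]$ and gains $c$ for each avoided appraisal. It cannot be profitable. ∎

### 3.2 Proof of Theorem 1

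**Part (a).** Let $A(J)$ be the number of appraisals in a set $J$ of periods. We claim that for every integer $1\le u\le n$,
$$E\,A\big((u/2,u]\big)\le2\sqrt{D_u/c}.\tag{1}$$
Since $0\le X\le1$, we have $E[X(v_u-v_0)]\le D_u$. If $D_u<c$, the $(0,u)$-lag gives $E\,A((0,u])\le D_u/c$, which implies (1).

Otherwise, let $j=\lfloor\sqrt{D_u/c}\rfloor\ge1$ and $t_i=\lfloor iu/(2j)\rfloor$. The blocks $J_i=(t_{i-1},t_i]$, for $i=1,\dots,2j$, differ in length by at most one, and the last $j$ of them make up $(u/2,u]$. If some block is empty, each has at most one period, and (1) is immediate.

If no block is empty, the $(t_{i-1},|J_i|)$-lag makes at most one real appraisal in each of $J_i,\dots,J_{2j}$. By Lemma 1,
$$c\sum_{l\ge i}E\big(A(J_l)-1\big)^+\le E[X(v_{t_i}-v_{t_{i-1}})].$$
Summing over $i$ gives $c\sum_l l\,E(A(J_l)-1)^+\le D_u$. The left side of (1) is thus at most $j+D_u/(c(j+1))$, which proves the claim.

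Next we compare $D_u$ with $D_n$. Let $Z_1,\dots,Z_k$ be i.i.d. with mean zero, and let $\varepsilon_l$ be independent random signs. Szarek's inequality [3] states that $E|\sum\varepsilon_lx_l|\ge(\frac12\sum x_l^2)^{1/2}$ for all real $x_l$. Together with symmetrization and Cauchy–Schwarz, it gives
$$E\Big|\sum Z_l\Big|\ge\tfrac12E\Big|\sum\varepsilon_lZ_l\Big|\ge\tfrac1{\sqrt8}\,E\Big(\sum Z_l^2\Big)^{1/2}\ge\sqrt{k/8}\;E|Z_1|.$$
Hence $D_{\lfloor n/2^i\rfloor}\le\min\{1,2^{(3-i)/2}\}D_n$. Summing (1) over $u=\lfloor n/2^i\rfloor$ yields
$$E[A]\le2\Big(3+\frac1{1-2^{-1/4}}\Big)\sqrt{D_n/c}<19\sqrt{D_n/c}.$$

**Part (b).** Let $F$ be the cdf of $r$, and $\widehat F$ its integral. A bid $b$ made when the value is $v$ earns
$$\tfrac1m\big[\widehat F(b)+F(b)(v-b)\big]\le\tfrac1m\widehat F(v),$$
with equality iff $F(b)=F(v)$. Bids do not affect later options, so bidding the conditional mean is optimal. A best response exists by backward induction on the appraisal decisions.

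Suppose the agent knows that $v_{(i-1)k}=w$, where $|w-v_0|\le R$. Let $Z$ be the sum of the next $k$ steps, and let $\psi=E\min\{Z^2,R|Z|\}$. We have $\widehat F''=1/(4R)$ on $[w-R,w+R]$. So knowing $Z$ raises the expected earnings of bid $i$ by
$$\tfrac1m\big[E\widehat F(w+Z)-\widehat F(w)\big]\ge\frac{\psi}{8Rm}.\tag{2}$$

Since $n<2mk$, the quantity $2D_n$ is at most the expected absolute sum of $2m$ independent copies of $Z$. Split each copy according to whether $|Z|\le R$, and center both parts. This gives
$$2D_n\le\sqrt{2m\psi}+4m\psi/R .$$
With $y=m\psi/D_n^2$, it implies $2\le\sqrt{2y}+y$, so $y>3/4$. The gain (2) therefore exceeds $3\delta D_n/(64m^2)$, which exceeds $c$.

Consider the following plan for the next $k$ periods: appraise only in period $ik$, and bid the true value. It maximizes the earnings of bid $i$. It also leaves the agent knowing $v_{ik}$, which is all that matters for later bids. By (2), it is strictly better than not appraising.

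It is also strictly better than appraising before period $ik$. Indeed, $E|Z|\le R/2$, so with positive probability $v_{ik}$ lies in the interval where $F$ is strictly increasing. An earlier appraisal thus leaves $F(v_{ik})$ uncertain with positive probability. The agent must then pay again or lose on his bid.

By induction, he appraises and bids the true value on every date, provided the walk stays within $R$ of $v_0$. By Doob's maximal inequality, this fails with probability at most $2D_n/R=\delta$.

**Part (c).** The upper bound follows from (a) and $A\le n$. Let $z=\sqrt{D_n/c}>1$. If $z\le22$, offering the object for $v_0$ in period $n$ induces an appraisal. If $z>22$, apply (b) with $\delta=\frac12$ and $m=\min\{n,\lfloor z/\sqrt{50}\rfloor\}$. Then $E[A]\ge m/2\ge\min\{n,z\}/22$. ∎

## 4 Maximizing the Length of a Run

Now suppose that the principal needs the value in every period, and that $\sigma^2=E\xi^2<\infty$.

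In a *run mechanism*, the agent bids in each period, and the principal then announces whether the engagement continues. Let $\tau\le n$ be its last period. The mechanism is *truthful* if appraising and bidding $v_t$ in every period $t\le\tau$ is a best response. For $0<x\le1$, let $N(c,x)$ be the supremum of $E\tau$ over all horizons $n$ and all truthful run mechanisms with $E[X]\le x$.

Let $g(y)=\frac2\pi\cos^2y$ for $|y|\le\pi/2$, and $g(y)=0$ elsewhere. Let $G$ be the cdf of this density, and let $U(y)=\int_{-\infty}^yG$. Define
$$\Lambda(x)=\max\{\cos^2y:\ |y|\le\pi/2,\ G(y)\le x\}.$$
Thus $\Lambda(x)=1$ for $x\ge\frac12$. On $[0,\frac12]$, the graph of $\Lambda$ is half an arch of a rescaled cycloid:
$$x=\frac{\phi-\sin\phi}{2\pi},\qquad\Lambda=\frac{1-\cos\phi}2,\qquad0\le\phi\le\pi .$$

In the mechanism and the proofs of this section, we measure money so that $\sigma=1$. For a function $H$ and $h>0$, write $H_h(y)=E\,H(y+h\xi)$. Given $a<\pi/2$ and small $h$, define $T(z)$ for $|z|\le a$ by
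$$G_h(T(z))=G(z).$$

> **Mechanism 2.** Parameters: $h>0$, $0<a<\pi/2$ and $|z_0|<a$. Put $b_0=v_0$. In period $t=1,2,\dots$:
> 1. The principal pays the agent $c$ and posts the center $M_t=b_{t-1}-T(z_{t-1})/h$.
> 2. The agent bids $b_t$. Let $z_t=h(b_t-M_t)$.
> 3. If $|z_t|\le a$ and $t<n$, the principal pays him $[U(z_t)-U_h(T(z_t))]/h$, which may be negative, and the run continues.
> 4. Otherwise the run ends. She draws $Y$ with density $g$ and sets $r=M_t+Y/h$. If $b_t\ge r$, the agent buys the object for $r$.

Roughly, the price distribution drifts away from the latest bid. The sale rule is applied once a bid approaches the edge of that distribution.

**Theorem 2.** *Fix a step distribution with finite variance, and fix $x\in(0,1]$. Let $N_0=\Lambda(x)\,(\sigma/\pi c)^{2/3}$. As $c\to0$:*

*(a) With suitable parameters and horizon, Mechanism 2 is truthful, has $E[X]\le x$, and has $E\tau\ge(1-o(1))N_0$.*

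*(b) $N(c,x)\le(4^{2/3}+o(1))N_0$. Moreover, $N(c,x)\le(2\sigma/c)^{2/3}$ for every $c$.*

*(c) If $\xi$ is symmetric and finitely supported, with $\Pr[\xi=0]=q>0$, then $N(c,x)\le(q^{-2/3}+o(1))N_0$.*

Letting $q\to1$ in (c) shows that, for each $x$, the constant in (a) is the largest one valid for all step distributions.

**Example 3.** A mine's value has Gaussian quarterly steps with $\sigma=\$200{,}000$, and an appraisal costs $\$200$. The one-time mechanism of [1] offers about $1/400$ of the mine, which suggests some 400 reports. By (b), no truthful mechanism averages more than 159. The leading term in (a), with $x=\frac12$, is about 47.

**Example 4.** We have $\Lambda(x)=\frac12$ at $x=\frac14-\frac1{2\pi}\approx0.091$. So a 9.1% chance of selling buys, asymptotically, half the run that Mechanism 2 gets from a 50% chance.

### 4.1 Proof of part (a)

Fix $z_0\le0$ with $G(z_0)=\min\{x,\frac12\}$. Fix also $a\in(|z_0|,\pi/2)$ and $\epsilon\in(0,1)$, and define $h$ by $c=(1-\epsilon)^4h^3/\pi$. The estimates below are uniform in $|z|\le a$ and in $n$.

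If $H$ has a Lipschitz derivative, then
$$H_h(y)-H(y)=h^2E\Big[\xi^2\int_0^1(1-s)H''(y+sh\xi)\,ds\Big].$$
By dominated convergence, $H_h=H+\frac{h^2}2H''+o(h^2)$. This holds uniformly on $\mathbb R$ for $H=U$ and $H=G$, and uniformly on compact subsets of $(-\pi/2,\pi/2)$ for $H=g$. Since $g'(z)=-2g(z)\tan z$, it follows that
$$T(z)=z+h^2\tan z+o(h^2).\tag{3}$$

**The agent's utility.** Let $y_t=h(v_t-M_t)$ and $y_0=z_0$. Then
$$y_{t+1}=y_t-z_t+T(z_t)+h\xi_{t+1}.$$
Define
$$\lambda_h(y,z)=h^{-2}\big[U(y)-U(z)-U_h(y-z+T(z))+U_h(T(z))\big].$$
Define the losses by $\ell_t=h\lambda_h(y_t,z_t)$ for $0\le t<\tau$, and
$$\ell_\tau=h^{-1}\big[U(y_\tau)-U(z_\tau)-G(z_\tau)(y_\tau-z_\tau)\big]\ge0 .$$

For $1\le t<\tau$, the quantity $U(y_t)/h-\ell_t$ equals the payment in step 3 plus the conditional mean of $U(y_{t+1})/h$. For $t=\tau$, it equals the expected gain from step 4. Appraising after $\tau$ is useless. So, by telescoping, the agent's expected utility is
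$$\frac{U_h(T(z_0))}h-E\sum_{t\le\tau}\ell_t+c\,E[\text{number of periods }t\le\tau\text{ without an appraisal}].\tag{4}$$
Truthful play makes the last two terms zero. We show that their sum is never positive.

**The cost of a wrong bid.** By (3) and the expansions above, $\lambda_h$ converges, uniformly in $y\in\mathbb R$, to
$$\lambda(y,z)=-\tfrac12[g(y)-g(z)]-[G(y)-G(z)]\tan z=\int_z^yg(u)(\tan u-\tan z)\,du .$$
The integrand is taken to be zero for $|u|\ge\pi/2$. Similarly, $\partial_y^2\lambda_h\to\partial_y^2\lambda$ uniformly for $y$ in compact subsets of $(-\pi/2,\pi/2)$. The limit $\lambda$ is nondecreasing as $y$ moves away from $z$, and
$$\partial_y^2\lambda(z,z)=g(z)/\cos^2z=2/\pi .$$
This constant curvature is the reason for the choice of $g$.

Choose $\rho>0$ with $a+2\rho<\pi/2$, such that $\partial_y^2\lambda\ge(2-\epsilon)/\pi$ whenever $|y-z|\le\rho$. Then, for small $h$ and all $y$,
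$$\lambda_h(y,z)\ge\frac{1-\epsilon}\pi\min\{(y-z)^2,\rho^2\}.\tag{5}$$
For $|y-z|\le\rho$, this follows from the convergence of second derivatives, because $\lambda_h$ and $\partial_y\lambda_h$ vanish at $y=z$. For $|y-z|>\rho$, it follows from uniform convergence and $\lambda\ge(1-\epsilon/2)\rho^2/\pi$. In particular, all losses are nonnegative.

**Skipping does not pay.** We use the fact that
$$\inf_wE\min\{(w+\xi)^2,K^2\}\to1\quad\text{as }K\to\infty.$$
On $|w|\le4$ this is Dini's theorem. For $|w|>4$ and $K\ge2$, Chebyshev's inequality shows that the expectation is at least $3$.

Suppose the agent does not appraise in period $t$. Condition on the earlier steps and on the play up to and including $b_t$. The step $\xi_t$ still has the law of $\xi$. For small $h$, there are three cases.

- *The run continues.* By (5) and the fact above, $E\ell_t\ge(1-\epsilon)^2h^3/\pi$.
- *The run ends, and $|y_{t-1}-z_{t-1}|\le\rho$.* The conditional mean $\bar y$ of $y_t$ satisfies $|\bar y|\le a+2\rho$. By convexity, $E\ell_t\ge[U_h(\bar y)-U(\bar y)]/h\ge h\,g(a+2\rho)/4$.
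- *The run ends, and $|y_{t-1}-z_{t-1}|>\rho$.* By (5), $\ell_{t-1}\ge(1-\epsilon)h\rho^2/\pi$.

In every case, $(1-\epsilon)E\ell_t+\epsilon\ell_{t-1}>c$ for small $h$. Summing over the skipped periods and using (4) proves truthfulness.

**The probability of a sale and the length of the run.** Under truthful play, $z_{t+1}=T(z_t)+h\xi_{t+1}$. So $G(z_t)$ is a martingale, and $E[X]=E\,G(z_\tau)=G(z_0)\le x$.

Let $f=\frac\pi2g$. By (3),
$$f_h(T(z))-f(z)=h^2\big(f'(z)\tan z+\tfrac12f''(z)+o(1)\big)=-h^2(1+o(1)).$$
Optional stopping gives
$$(1+o(1))\,h^2E\tau=\cos^2z_0-Ef(z_\tau).$$
In particular, $E\tau\le2/h^2$ for every $n$. So $\Pr[\tau=n]\le\epsilon$ when $n$ is large, and then $Ef(z_\tau)\le\cos^2a+\epsilon$. Since $\cos^2z_0=\Lambda(x)$, letting $\epsilon\to0$ and $a\to\pi/2$ proves (a). ∎

### 4.2 Proof of part (b)

Fix a truthful run mechanism. Let $E_t$ denote expectation under truthful play, given the transcript through period $t$. Put $X_t=E_tX$, and let $L_t=E_t(\tau-t)^+$ be the expected remaining length of the run.

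After a truthful history with $t<\tau$, the agent may switch to the $(t,1)$-lag. He then appraises only in periods $t+2,t+4,\dots$, and avoids at least half of the remaining appraisals. The proof of Lemma 1, applied conditionally on the history, gives
$$E_t[X\xi_{t+1}]\ge\tfrac c2L_t .\tag{6}$$
Summing over $t<\tau$, and using $E(v_\tau-v_0)^2=E\tau$, we get
$$\tfrac c4E[\tau(\tau+1)]=\tfrac c2E\sum_{t<\tau}L_t\le E(v_\tau-v_0)^+\le\tfrac12\sqrt{E\tau}.\tag{7}$$
Hence $E\tau\le(2/c)^{2/3}$. The asymptotic bound follows from (6) and the next lemma, with $\gamma=c/2$ and $\eta_t=0$.

**Lemma 2.** *Consider a sequence of run mechanisms with $E[X]\le x$, and numbers $\gamma\downarrow0$. Suppose that, under truthful play,*
$$E_t[X\xi_{t+1}]\ge\gamma L_t-\eta_t\qquad(t<\tau),$$
*where $\eta_t\ge0$ and $E\sum_{t<\tau}\eta_t^2\to0$. Then $E\tau\le(\Lambda(x)+o(1))\,(2/\pi\gamma)^{2/3}$.*

*Proof.* Fix $a\in(0,\pi/2)$. Let $\theta=G(a)-G(-a)$ and $X'=G(-a)+\theta X$. Define $h$ by $2h^3/\pi=\theta\gamma$. For $p>0$ and $s\in\mathbb R$, put
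$$\Psi(p,s)=\max_{|y|\le a}\,[\,p\cos^2y+sG(y)\,].$$
The maximizer $y=y(s/p)$ is $\arctan(s/(\pi p))$, clipped to $[-a,a]$. Thus
$$\Psi_p=\cos^2y,\qquad\Psi_s=G(y),\qquad\Psi_{ss}\le\frac{2\cos^4y}{\pi^2p}\quad\text{a.e.},$$
and $\Psi_s$ is Lipschitz in $s$.

Choose $y_0\le0$ with $G(y_0)=G(-a)+\theta\min\{x,\frac12\}$. Starting from $p_0=1$ and $s_0=\pi\tan y_0$, define
$$w_t=\frac{\pi hp_t}{\cos^2y(s_t/p_t)},\qquad p_{t+1}=p_t-\frac{2h}\pi w_t,\qquad s_{t+1}=s_t+w_t\xi_{t+1}.$$
For small $h$ we have $0<p_t\le(1-2h^2)^t$. Therefore $\sum p_t\le1/(2h^2)$ and $\sum w_t^2\le\pi^2/(2\cos^4a)$.

Expand $\Psi$ to first order in $p$ and to second order in $s$, with integral remainders. The change in $p$ contributes $-(2+o(1))h^2p_t$. The change in $s$ contributes at most $(1+o(1))h^2p_t$ in expectation. The errors are uniform by dominated convergence, since $\Psi$ is homogeneous of degree one and $y(\cdot)$ is Lipschitz and constant on each side of a bounded interval. Writing $\Psi_t=\Psi(p_t,s_t)$, we obtain
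$$E_t\Psi_{t+1}-\Psi_t\le-(1-o(1))h^2p_t .$$

Let $Q_t=h^2p_tL_t+s_tE_tX'$. For $t<\tau$ we have $E_tL_{t+1}=L_t-1$, so
$$E_tQ_{t+1}-Q_t=-h^2p_{t+1}+w_t\Big(E_t[X'\xi_{t+1}]-\frac{2h^3}\pi L_t\Big)\ge-h^2p_t-w_t\eta_t .$$
At the end of the run, $L_\tau=0$ and $E_\tau X'\in[G(-a),G(a)]$, so $Q_\tau\le\Psi_\tau$. Summing the two drift inequalities and applying Cauchy–Schwarz gives
$$Q_0\le\Psi_0+o(h^2)\,E\sum_{t<\tau}p_t+E\sum_{t<\tau}w_t\eta_t=\Psi_0+o(1).$$
That is,
$$h^2E\tau\le\cos^2y_0+s_0\big(G(y_0)-EX'\big)+o(1).$$
The middle term is nonpositive: either $s_0=0$, or $s_0<0$ and $EX'\le G(y_0)$. Finally, let $a\to\pi/2$, so that $\theta\to1$ and $\cos^2y_0\to\Lambda(x)$. ∎

### 4.3 Proof of part (c)

We improve the coefficient $c/2$ in (6) to $2qc$, up to errors that Lemma 2 allows. Let $S$ be the support of $\xi$, and let $\mu(e)=\Pr[\xi=e]$.

Call a continuation strategy *plausible* if it appraises in every remaining period and successive bids differ by elements of $S$. Every sequence of steps from $S$ has positive probability. So integrability and almost-sure statements carry over from truthful play to the deviations below.

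Take a transcript through period $t\le\tau$, with last bid $b_t$. Let $V_t(e)$ be the agent's best expected utility over plausible continuations, excluding past appraisal costs, when in fact $v_t=b_t+e$. Truthful play attains $W_t:=V_t(0)$. The agent can keep his error $e$ and report the true steps from now on, so
$$\alpha_t(e):=V_t(e)-W_t-eX_t\ge0 .$$

Fix $t<\tau$. For a process $Z$, let $Z[j]$ be the expectation of $Z_{t+1}$ given the transcript through period $t$ and a reported step $j\in S$. The loss from reporting no change when the true step is $e\in S$ is
$$d_t(e)=W[e]-\big(W[0]+eX[0]+\alpha(e)[0]\big).$$
Truthfulness gives $d_t(e)\ge0$. We use three further strategies.

*Skipping once.* The agent may repeat his bid without appraising, and then continue plausibly. His next appraisal tells him all he needs for the best such continuation. Hence
$$\sum_e\mu(e)\,d_t(e)\ge c .\tag{8}$$

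*Inventing a step.* He may report $e$ when the true step is $0$, so $W[0]\ge W[e]-eX[e]+\alpha(-e)[e]$. Adding $d_t(e)\ge0$ and averaging over $e$ gives
$$E_t[X\xi_{t+1}]=\sum_e\mu(e)\,e\,\big(X[e]-X[0]\big)\ge\sum_e\mu(e)\big(\alpha(e)[0]+\alpha(-e)[e]\big).\tag{9}$$

*Correcting an error.* An agent with error $e$ may correct it if the next step is $0$, and keep it otherwise. Hence
$$\alpha_t(e)\ge E_t\alpha_{t+1}(e)+q\,d_t(e).\tag{10}$$

Put
$$\kappa_t(e)=\frac{qc\,d_t(e)}{\sum_j\mu(j)d_t(j)},\qquad\beta_t(e)=E_t\sum_{t\le u<\tau}\kappa_u(e).$$
By (8) and (10), $0\le\beta_t(e)\le\alpha_t(e)$. Also $\sum_e\mu(e)\beta_t(e)=qcL_t$, and by symmetry the same holds with $\beta_t(-e)$. In (9), replace $\alpha$ by $\beta$, and then replace each $\beta(\cdot)[j]$ by $\beta_t(\cdot)$. This yields
$$E_t[X\xi_{t+1}]\ge2qcL_t-\eta_t,\qquad\eta_t^2\le C\sum_eE_t\big(\beta_{t+1}(e)-\beta_t(e)\big)^2,$$
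where $C$ depends only on $\mu$.

For each $e$, we have
$$E_t(\beta_{t+1}-\beta_t)^2=E_t\beta_{t+1}^2-\beta_t^2+2\beta_t\kappa_t .$$
Moreover, $\beta_\tau=0$, $\kappa_t=O(c)$ and $\beta_t=O(cL_t)$. Telescoping and using (7),
$$E\sum_{t<\tau}\eta_t^2=O\Big(c^2E\sum_{t<\tau}L_t\Big)=O\big(c\sqrt{E\tau}\big)=O(c^{2/3}).$$
Lemma 2 with $\gamma=2qc$ completes the proof. ∎

## 5 Variants and Extensions

### 5.1 Runs of fixed length

Suppose the principal must have $\tau=n$ with certainty, and $|\xi|\le B$. The best exponent then drops from $2/3$ to $1/2$.

**Proposition 1.** *If $|\xi|\le B$, a truthful run mechanism with $\tau=n$ exists when $c\,n(n+1)\le\sigma^2/(2B)$, and does not exist when $c\,n(n+1)>4B$.*

*Proof.* Modify Mechanism 1 to take a bid in every period. Select period $t$ with probability $2t/(n(n+1))$, and draw its price uniformly from $[v_0-Bt,v_0+Bt]$. A bid $b$ in this interval loses $(b-v_t)^2/(2Bn(n+1))$. A bid outside it is equivalent to an endpoint. Each skipped appraisal thus loses at least $\sigma^2/(2Bn(n+1))$ in expectation, which proves existence.

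Conversely, let $\Delta=X_{t+1}-X_t$. By (6),
$$\tfrac c2(n-t)\le B\,E_t|\Delta|=2B\,E_t\Delta^+ .$$
So $\Delta\ge c(n-t)/(4B)$ with positive conditional probability at every stage. Hence $1-X_0\ge c\,n(n+1)/(8B)$. The same argument with $\Delta^-$ gives the same bound on $X_0$. Adding the two gives $c\,n(n+1)\le4B$. ∎

### 5.2 Approximate values

Settling for estimates does not remove the limitation. Suppose $\sigma<\infty$, and let $\hat v_t$ be any estimate based on the principal's information in period $t$.

Given everything both parties know, the variance of $v_t$ is $\sigma^2$ times the time since the last appraisal. The appraisals split $\{0,\dots,n\}$ into $A+1$ intervals, and an interval of $l$ periods contributes total variance $\sigma^2l(l-1)/2$. By convexity and Theorem 1(a), every mechanism and best response satisfy
$$\frac1n\sum_{t=1}^nE(\hat v_t-v_t)^2\ge\frac{\sigma^2}2\left(\frac{n+1}{1+19\sqrt{D_n/c}}-1\right).$$
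Since $D_n\le\sigma\sqrt n/2$, the average squared error is $\Omega(n^{3/4})$ for fixed $c$ and $\sigma$.

### 5.3 Steps with different distributions

Theorem 1(a) fails for steps that are merely independent. Let $K=4n$ and $c=1/5$. Let $\xi_t$ equal $K^t$ or $-K^t$ with probability $K^{-t}$ each, and $0$ otherwise. Then $D_n\le n$. In each period $t$, until it is sold, offer the object for $v_0+K^t/2$.

Suppose the agent knows that all steps before period $t$ were zero. Buying without an appraisal loses money. Any other strategy that skips period $t$ can be modified: appraise, buy at once if $\xi_t=K^t$, and otherwise proceed as before.

A purchase in a later period $s$ is profitable only if $\xi_s=K^s$, and then it earns at most $K^s$. So all later options together are worth at most $n$, whatever $\xi_t$ is. The modification therefore gains at least $K^{-t}(K^t/2-n)\ge1/4>c$.

A best response thus appraises, and does not buy, for as long as the steps are zero. All $n$ steps are zero with probability at least $1/3$. Hence $E[A]\ge n/3\ge D_n/(15c)$, which violates the square-root bound for large $n$.

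## 6 Related Work

The closest work is [1], which supplies the one-period model, the threshold $D$, and the idea of paying with the object itself. Periodic reporting is among its motivating examples, but it analyzes a single appraisal. The random-price rule is due to Becker, DeGroot and Marschak [2]. Its analysis through convex functions goes back to Savage [4], and paying for one randomly selected decision is a standard experimental device.

A related literature designs scoring rules that induce effort when the outcome is eventually verified. Li, Hartline, Shan and Wu [5] find the optimal bounded rule for a one-dimensional mean and one effort decision. Neyman, Noarov and Weinberg [6] let the expert sample repeatedly before a single report.

Li and Libgober [7] come closest to our dynamic question. They maximize the duration of effort over dynamic contracts with bounded rewards, for a fixed binary state that is later revealed and at most one Poisson signal. They observe that the agent's menu may be taken to shrink over time, and the nonnegative losses in Section 4.1 play a similar role. In our problem the state keeps moving and is never revealed.

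Chambers and Lambert [8] elicit how an expert's beliefs evolve. Ban, Azar and Mansour [9] study repeated predictions in a random-walk model under the logarithmic score. In both papers the expert's signals are free and the outcome is observed.

Two of our tools have familiar origins. Testing a mechanism against statistically undetectable deviations is the approach of Rochet [10] and Rahman [11]. The identification of the expected allocation with the slope of the agent's continuation utility is standard in dynamic mechanism design [12]. We know of no earlier version of the square-root law or of Theorem 2.

## 7 Discussion and Future Work

The agent's stake in one piece of news must be large enough to deter a lag, and the benefit of a lag lasts for the rest of the engagement. The required stakes therefore add up quadratically, as (7) shows, although the principal's expense is only linear in the number of appraisals. Several questions remain.

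**Exact constants.** Theorem 2 identifies the best constant that is valid for all step distributions. It does not determine the constant for a given distribution. For Gaussian steps a factor $4^{2/3}$ remains. We have not optimized the constants in Theorem 1.

**Objects that yield income.** If temporary possession gives the agent a benefit that depends on the value, then leases become a second instrument. Our upper bounds do not cover this case.

**Limited commitment.** Mechanism 2 uses payments in both directions and binds the agent for the whole run. It would be useful to know what the principal loses when the agent is short of cash or free to leave.
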